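# From Fast Rates Back to Mixability

Claude

*Autonomous unpublished manuscript*

## Abstract

In prediction with expert advice, mixability decides when constant regret is attainable, and it gives the optimal constant. Its statistical relatives, such as stochastic mixability and the Bernstein condition, are sufficient for fast rates, and Mehta and Williamson suggested that a condition of this kind might characterize them. We prove such a characterization. It covers all learners, unbounded losses, and arbitrary convex assumptions on the distribution, subject to standard compactness and domination requirements. The condition, *power mixability*, replaces the exponential in Vovk's definition by a power and gives each hypothesis its own correction term. An excess risk of $(\alpha\log N+\beta\log\frac1\delta)/n$ is attainable with probability $1-\delta$ for all classes of $N$ hypotheses if and only if power mixability holds with the same $\alpha$ and $\beta$. With a slack parameter, the condition gives a finite-sample bound that is asymptotically exact at every exponential scale of class size and confidence. We deduce the optimal constants for learning under stochastic mixability and for heavy-tailed least squares aggregation. For a single VC-type class with bounded loss and a convex set of distributions, the condition determines the optimal rate up to logarithmic factors.

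## 1 Introduction

Online learning and statistical learning both have a slow and a fast regime, but only in the former is the boundary known exactly. Vovk (1998) showed that regret $(\log N)/\eta$ is attainable against every pool of $N$ experts if and only if the loss is $\eta$-mixable. Van Erven et al. (2012) carried this notion into statistical learning as stochastic mixability. Mehta and Williamson (2014) then proved that, for an $\eta$-stochastically mixable problem with $N$ hypotheses and losses in $[0,V]$, empirical risk minimization (ERM) has excess risk at most

$$
\frac{C\log(N/\delta)}{n},\qquad C=6\max\{V,1/\eta\}, \tag{1}
$$

with probability $1-\delta$. They were motivated by the prospect of a statistical counterpart to Vovk's theorem. Van Erven et al. (2015) unified most known sufficient conditions and presented the result as a step toward that counterpart, and Grünwald and Mehta (2020) extended the theory to unbounded losses.

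Two obstacles stand in the way of a converse. First, a learner can exploit an assumption on the distribution in ways that stochastic mixability does not register. Second, confidence has a price that does not appear in the regret: the progressive mixture rule is fast in expectation and slow in deviation (Audibert, 2007).

This paper shows that one inequality accounts for both. The bound (1) is attainable for all finite classes if and only if every prior $\pi$ admits a decision $a$ and corrections $c_f$ such that

$$
\sum_f \pi_f\,\frac{C}{C+\ell_f(y)+c_f(y)-\ell_a(y)}\le 1\qquad\text{for every outcome } y, \tag{2}
$$

with positive denominators. Here $c_f$ may be any function whose mean is nonpositive under the distributions that the assumption allows when $f$ is the comparator. The constant in (2) is the same as the constant in (1).

Several lines of work are close to ours. Juditsky et al. (2008) and Audibert (2009) gave general one-step conditions for bounds in expectation. For curved losses, deviation bounds of the optimal order were obtained by Audibert (2007), Lecué and Rigollet (2014), Wintenberger (2017) and van der Hoeven et al. (2023). Choosing a decision and a weight update together through a minimax theorem is the idea of exploration by optimization (Lattimore and Szepesvári, 2020; Foster et al., 2022). Chen and Rakhlin (2025) apply it to families of convex constraints, and theirs is the closest general framework. Their two-sided PAC theorem is stated for metric-type losses, and its two sides differ by the logarithm of the number of constraints and by further logarithmic factors. Excess risk can be negative, and our aim is to lose no factor at all.

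Convex duality is known to give nearly or exactly optimal procedures for estimating a linear functional (Juditsky and Nemirovski, 2009; van Parys and Zwart, 2026). In classification, Kontorovich and Pinelis (2019) found exact lower bounds in expectation, and Hendel and Feder (2024) studied the error exponent of ERM. Our converse reduces learning to list decoding and then uses the sphere-packing argument of Shannon et al. (1967), in the form given by Haroutunian (1968).

**Contributions.** The main result is Theorem 5. It shows that power mixability is necessary and sufficient for fast rates, with exact constants, and that it determines the whole asymptotic trade-off between class size, confidence and excess risk. We use it to find the best constant in (1) over all learners. We also find the best constant for least squares aggregation under a conditional second moment bound, which turns out to be the same as for bounded labels. Like Vovk's theorem, Theorem 5 concerns all classes of a given size. Theorem 9 shows that the condition is also necessary, up to logarithms, for one fixed class.

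Section 2 defines the condition and proves that it is sufficient. Section 3 gives its dual form, and Section 4 turns dual solutions into lower bounds. Section 5 proves the characterization and Section 6 computes optimal constants. Section 7 treats individual problems, and Section 8 discusses what remains open.

## 2 Power mixability, Cramér–Chernoff, and aggregation

### 2.1 The setting

A *game* $\Gamma$ consists of:

- a measurable outcome space $\mathcal Y$;
- a set $\mathcal F$ of benchmarks and a convex set $\mathcal A$ of decisions;
- measurable losses $\ell_f,\ell_a:\mathcal Y\to[0,\infty)$, with $a\mapsto\ell_a(y)$ convex;
- for each $f\in\mathcal F$, a nonempty convex set $\mathcal P_f$ of distributions on $\mathcal Y$.

The set $\mathcal P_f$ contains the distributions under which the learner must compete with $f$. We write $Pu$ for $\int u\,dP$, and we assume that $P\ell_f$ and all $P\ell_a$ are finite for $P\in\mathcal P_f$. A nonconvex loss is covered by letting decisions be randomized predictions, scored by their average loss.

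The game is *regular* if $\mathcal A$ is compact in a Hausdorff topological vector space, each map $a\mapsto P\ell_a$ is lower semicontinuous, and one $\sigma$-finite measure dominates all the $\mathcal P_f$. It has a *well-specified pair* if $P\ell_f\le\inf_aP\ell_a$ for at least one $f$ and one $P\in\mathcal P_f$.

A *problem* over $\Gamma$ is a countable input set $\mathcal X$ together with a finite class $\mathcal H$ of functions $\mathcal X\to\mathcal F$. Countability serves only to avoid measurable selections. A distribution $P$ of $(X,Y)$ and a hypothesis $h\in\mathcal H$ form an *admissible pair* if $h$ has finite risk and $P(\cdot\mid x)\in\mathcal P_{h(x)}$ for every $x$ of positive mass. The excess risk of $g:\mathcal X\to\mathcal A$ is then

$$
\mathcal E(g)=\mathbb E\bigl[\ell_{g(X)}(Y)-\ell_{h(X)}(Y)\bigr].
$$

A learner maps $n$ iid examples, and possibly internal randomness, to a predictor $\hat g$ whose risks are measurable. Let $\mathfrak M(n,N,\delta)$ be the infimum of those $\varepsilon$ for which every problem with $|\mathcal H|\le N$ has a learner satisfying $\Pr\{\mathcal E(\hat g)>\varepsilon\}\le\delta$ for all admissible pairs. The learner may depend on $\Gamma$, $\mathcal H$, $n$ and $\delta$.

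Agnostic learning is the case in which $\mathcal P_f$ does not depend on $f$. Realizability, Massart noise and conditional moment bounds all define convex sets $\mathcal P_f$. An assumption on the joint law of an input and its label is covered by treating the whole example as the outcome and taking $\mathcal X$ to be a single point. In particular, $\eta$-stochastic mixability in the sense of Mehta and Williamson is the choice

$$
\mathcal P_f=\bigl\{P:\;Pe^{-\eta(\ell_g-\ell_f)}\le1\text{ for all }g\in\mathcal F\bigr\}. \tag{3}
$$

The Bernstein conditions define convex sets in the same way.

### 2.2 Power mixability

Let $s,\beta>0$ and $\gamma\in\mathbb R$. We call $\Gamma$ *$(s,\beta,\gamma)$-power mixable* if, for every finitely supported prior $\pi$ on $\mathcal F$, there are a decision $a$ and measurable functions $u_f:\mathcal Y\to(0,\infty]$, for $f$ in the support of $\pi$, such that

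$$
\sum_f\pi_f\,u_f(y)^{-1/s}\le1\qquad\text{for all }y, \tag{4}
$$

$$
P(\ell_a-\ell_f)\le\gamma+\beta\,(1-Pu_f)\qquad\text{for all such }f\text{ and all }P\in\mathcal P_f. \tag{5}
$$

We call $(a,u)$ a *witness* for $\pi$.

To compare this with mixability, write $u_f=1+(\ell_f+c_f+\gamma-\ell_a)/\beta$. Then (5) says that $Pc_f\le0$ on $\mathcal P_f$, and (4) becomes

$$
\sum_f\pi_f\Bigl(1+\frac{\ell_f+c_f+\gamma-\ell_a}{\beta}\Bigr)^{-1/s}\le1 .
$$

The case $(s,\beta,\gamma)=(1,C,0)$ is (2). If $\gamma=0$, $s=1/(\eta\beta)$ and $\beta\to\infty$, the summands tend to $\pi_fe^{-\eta(\ell_f+c_f-\ell_a)}$. In that limit, no corrections gives Vovk's mixability, and one common correction gives the stochastic mixability of van Erven et al. (2015). For losses in $[0,V]$, either of these implies $(1,V+2/\eta,0)$-power mixability (Lemma 10).

Separate corrections are needed. Consider predicting a coin known to be fair, under 0-1 loss, with $\mathcal F=\{0,1\}$. Every decision has zero excess risk, but stochastic mixability fails because there are two distinct minimizers. The corrections $c_f=\frac12-\ell_f$ satisfy (2) with $\ell_a\equiv\frac12$ for every $C>0$.

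### 2.3 Analysis of the learner

Inequality (4) keeps a sum of weights from growing, and (5) supplies the moment bound required by the Cramér–Chernoff method.

**Theorem 1 (Cramér–Chernoff Control).** *Let $\Gamma$ be $(s,\beta,\gamma)$-power mixable and let $\tau>0$. Every problem with $|\mathcal H|\le N$ has a learner such that, for every admissible pair and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal E(\hat g)\le\gamma+\beta\Bigl(1-e^{-s\tau}(\delta/N^s)^{1/n}\Bigr).
$$

*Proof.* Fix a witness $(a^\pi,u^\pi)$ for each prior, and start with weights $W_0(h)=1$. In round $t$, replace each weight by the first rational $\tilde W_{t-1}(h)\in[W_{t-1}(h),e^\tau W_{t-1}(h)]$ in a fixed enumeration. The learner then has countably many states, so everything below is measurable.

For each $x$, let $\pi(t,x)$ give $f$ mass proportional to $\sum_{h:h(x)=f}\tilde W_{t-1}(h)$. Set

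$$
g_t(x)=a^{\pi(t,x)},\qquad W_t(h)=\tilde W_{t-1}(h)\;u^{\pi(t,X_t)}_{h(X_t)}(Y_t)^{-1/s}.
$$

Zero weights stay zero, and if all weights vanish the learner acts arbitrarily. The output is $\hat g=\frac1n\sum_tg_t$. By (4), $\sum_hW_n(h)\le Ne^{n\tau}$.

Let $(P,h^*)$ be admissible. Put $U_t=u^{\pi(t,X_t)}_{h^*(X_t)}(Y_t)$, and let $M_t$ be its conditional mean given the first $t-1$ examples. As long as $h^*$ has positive weight, averaging (5) over $x$ gives

$$
0<M_t\le1-\frac{\mathcal E(g_t)-\gamma}{\beta}<\infty .
$$

By induction, almost surely every $U_t$ is finite and $h^*$ keeps positive weight. The bound on the total weight gives $\prod_tU_t\ge(Ne^{n\tau})^{-s}$.

The product $\prod_t(U_t/M_t)$ has mean one, so it is at most $1/\delta$ with probability at least $1-\delta$. On that event,

$$
\frac1n\sum_tM_t\ge\Bigl(\prod_tM_t\Bigr)^{1/n}\ge e^{-s\tau}(\delta/N^s)^{1/n}.
$$

Since $\mathcal E(\hat g)\le\frac1n\sum_t\mathcal E(g_t)$ by convexity, the result follows. ∎

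The same proof bounds the average of the per-round excess risks when an adaptive adversary picks a new distribution in each round, provided that each is admissible with the same $h^*$.

## 3 Duality and a moment problem

Mehta and Williamson control a cumulant generating function through the dual of a general moment problem (Kemperman, 1968). Condition (5) is a family of moment problems, one for each $f$, coupled through (4). We now dualize the whole family.

An *elementary configuration* consists of a finite set $S\subseteq\mathcal F$, probability vectors $\pi$ and $\mu$ on $S$ with $\pi$ strictly positive, and distributions $P_f\in\mathcal P_f$ for $f\in S$. Let $p_f$ be their densities with respect to a common measure $\nu$, and put $\theta=1/(1+s)$. Define

$$
G=\inf_{a\in\mathcal A}\sum_f\mu_fP_f(\ell_a-\ell_f),\qquad
\Phi_s=\int\Bigl(\sum_f\pi_f^{1-\theta}(\mu_fp_f)^\theta\Bigr)^{1+s}d\nu . \tag{6}
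$$

The number $G$ is the cost of not knowing $f$, and it is finite. The number $\Phi_s$ measures how little one outcome reveals about $f$, and Hölder's inequality gives $\Phi_s\in(0,1]$. When $\mu=\pi$, $-\log\Phi_s$ is the function $E_0$ of Gallager (1965).

A *configuration* is a finite list of elementary configurations, indexed by $k$, with positive weights $\omega_k$ summing to one. Its values of $G$ and $\Phi_s$ are the weighted averages of those of its members.

The link with (4) is the following identity, valid for $m_f\ge0$ with the convention $0\cdot\infty=0$:

$$
\min\Bigl\{\sum_fm_fu_f:\ \sum_f\pi_fu_f^{-1/s}\le1\Bigr\}=\Bigl(\sum_f\pi_f^{1-\theta}m_f^\theta\Bigr)^{1+s}. \tag{7}
$$

The lower bound is Hölder's inequality applied to $\pi_f^{1-\theta}m_f^\theta=(m_fu_f)^\theta(\pi_fu_f^{-1/s})^{1-\theta}$. It is attained at $u_f=(\pi_f/w_f)^s$, where $w$ is the probability vector proportional to $\pi_f^{1-\theta}m_f^\theta$, or $w=\pi$ if $m=0$.

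**Lemma 2 (Duality).** *If $\Gamma$ is $(s,\beta,\gamma)$-power mixable, then*

$$
G\le\gamma+\beta(1-\Phi_s)\qquad\text{for every configuration.} \tag{8}
$$

*If $\Gamma$ is regular, the converse holds.*

The proof is in Appendix A. By linearity, it suffices to check (8) on elementary configurations.

## 4 List decoding and sphere packing

Each configuration yields a hard learning problem of every size $N$. The inputs are the tuples $x=(k,f_1,\dots,f_N)$ with $f_i\in S_k$, and the hypotheses are $h_j(x)=f_j$. The distribution $\mathbb P_j$ is generated as follows:

1. Draw $k\sim\omega$.
2. Draw $f_j\sim\mu^k$, and independently draw $f_i\sim\pi^k$ for each $i\ne j$.
3. Draw $Y\sim P^k_{f_j}$.

The pair $(\mathbb P_j,h_j)$ is admissible, and we write $\mathcal E_j$ for its excess risk. The first step is to show that a good predictor identifies $j$ up to a list of bounded length.

**Lemma 3 (Short Lists).** *For every configuration and every $\varepsilon<G$ there is an integer $L$, independent of $N$, such that no predictor $g$ satisfies $\mathcal E_j(g)\le\varepsilon$ for $L$ distinct indices $j$.*

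*Proof.* Fix a set $\mathcal J$ of $L$ indices, and let $\hat\pi$ be the empirical distribution of $(f_j)_{j\in\mathcal J}$. Let $\bar{\mathbb E}$ denote expectation over $x$ when $k\sim\omega$ and all coordinates are drawn independently from $\pi^k$. Relative to this law, the input marginal of $\mathbb P_j$ has density $\mu^k_{f_j}/\pi^k_{f_j}$. Therefore

$$
\frac1L\sum_{j\in\mathcal J}\mathcal E_j(g)=\bar{\mathbb E}\sum_{f\in S_k}\frac{\hat\pi_f}{\pi^k_f}\,\mu^k_f\,P^k_f(\ell_{g(x)}-\ell_f).
$$

Put $b(x)=\min_f\hat\pi_f/\pi_f^k\in[0,1]$ and $H_k=\inf_a\sum_f\mu_f^kP_f^k\ell_a<\infty$. Losses are nonnegative, so the terms containing $\ell_{g(x)}$ sum to at least $b(x)H_k$. For the terms containing $\ell_f$, use $\bar{\mathbb E}[\hat\pi_f\mid k]=\pi_f^k$. This gives

$$
\frac1L\sum_{j\in\mathcal J}\mathcal E_j(g)\ge G-\sum_k\omega_kH_k\,\bar{\mathbb E}[1-b(x)\mid k].
$$

The right side does not depend on $N$, $g$ or the choice of $\mathcal J$. By the law of large numbers it tends to $G$ as $L\to\infty$. ∎

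Let $J$ be the law of $(k,f,Y)$ given by $\omega_k\mu_f^kP_f^k(dy)$. A *tilt* of the configuration is a law $Q$ of $(k,f,Y)$ with $\mathrm{KL}(Q\|J)<\infty$. Let $Q^\circ$ have the same $(k,Y)$-marginal as $Q$, with $f$ drawn from $\pi^k$ conditionally on $(k,Y)$. Define

$$
I(Q)=\mathrm{KL}(Q\|Q^\circ),\qquad D(Q)=\mathrm{KL}(Q\|J).
$$

The first quantity is finite because $dQ/dQ^\circ\le\max_{k,f}1/\pi_f^k$.

**Lemma 4 (Sphere Packing).** *If a configuration has a tilt with $I(Q)<R$ and $D(Q)<E$, then*

$$
\liminf_{n\to\infty}\mathfrak M\bigl(n,\lfloor e^{nR}\rfloor,e^{-nE}\bigr)\ge G .
$$

*Moreover, for every $s>0$, every configuration has a tilt with*

$$
sI(Q)+D(Q)=-\log\Phi_s . \tag{9}
$$

*Proof.* Fix $\varepsilon<G$ and take $L$ from Lemma 3. Put $N=\lfloor e^{nR}\rfloor$. Suppose that a learner for the problem above satisfies $\mathbb P_j^n(A_j^c)\le e^{-nE}$ for all $j$, where $A_j=\{\mathcal E_j(\hat g)\le\varepsilon\}$.

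Let $\mathbb Q_j$ be the law of an example in which $(k,f_j,Y)\sim Q$ and the other coordinates are drawn independently from $\pi^k$. Define $\mathbb Q^\circ$ in the same way from $Q^\circ$, and note that it does not depend on $j$. Fewer than $L$ of the events $A_j$ occur at once, so some $j$ has $(\mathbb Q^\circ)^n(A_j)\le L/N$.

Choose $R'\in(I(Q),R)$ and $E'\in(D(Q),E)$. Let $T_n$ be the event on which

$$
\frac{d\mathbb Q_j^n}{d(\mathbb Q^\circ)^n}\le e^{nR'}\qquad\text{and}\qquad\frac{d\mathbb Q_j^n}{d\mathbb P_j^n}\le e^{nE'} .
$$

Both ratios depend only on the $n$ triples $(k,f_j,Y)$. Hence $\mathbb Q_j^n(T_n)$ is independent of $j$ and $N$, and it tends to one by the law of large numbers. On the other hand, splitting $T_n$ according to whether $A_j$ occurs gives

$$
\mathbb Q_j^n(T_n)\le e^{nR'}L/N+e^{nE'}e^{-nE}\longrightarrow0 .
$$

So for large $n$ there is no such learner, which proves the first claim.

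For the second, let $Z(k,y)=\sum_f(\pi^k_f)^{1-\theta}(\mu^k_fp^k_f(y))^\theta$. Suppressing the index $k$ on the right, define

$$
Q(k,f,dy)=\omega\,Z^s\,\pi_f^{1-\theta}(\mu_fp_f)^\theta\,\nu(dy)/\Phi_s .
$$

This is a probability measure, and $Q$-almost surely

$$
\frac{dQ}{dQ^\circ}=\frac1Z\Bigl(\frac{\mu_fp_f}{\pi_f}\Bigr)^{\theta},\qquad
\frac{dQ}{dJ}=\frac{Z^s}{\Phi_s}\Bigl(\frac{\pi_f}{\mu_fp_f}\Bigr)^{1-\theta}.
$$

Since $s\theta=1-\theta$, we have $(dQ/dQ^\circ)^s\,(dQ/dJ)=1/\Phi_s$. Taking logarithms and integrating gives (9). ∎

## 5 Characterizing fast rates

Define

$$
\Omega(R,E)=\inf\bigl\{\gamma+\beta(1-e^{-sR-E}):\ \Gamma\text{ is }(s,\beta,\gamma)\text{-power mixable}\bigr\},
$$

with $\inf\emptyset=\infty$.

**Theorem 5 (Exact Characterization).** *Let $\Gamma$ be a regular game.*

*(a) For all $n$, $N$ and $\delta$,*

$$
\mathfrak M(n,N,\delta)\le\Omega\Bigl(\frac{\log N}{n},\frac{\log(1/\delta)}{n}\Bigr).
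$$

*(b) For all $R,E>0$,*

$$
\lim_{n\to\infty}\mathfrak M\bigl(n,\lfloor e^{nR}\rfloor,e^{-nE}\bigr)=\Omega(R,E).
$$

*(c) Suppose that $\Gamma$ has a well-specified pair, and let $\alpha,\beta>0$. Then*

$$
\mathfrak M(n,N,\delta)\le\frac{\alpha\log N+\beta\log(1/\delta)}{n}\qquad\text{for all }n,N,\delta
$$

*if and only if $\Gamma$ is $(\alpha/\beta,\beta,0)$-power mixable.*

*Proof.* Part (a) is Theorem 1 with $\tau\downarrow0$. Since $1-e^{-x}\le x$, it gives the "if" direction of (c).

*Step 1: a linear bound on tilts yields power mixability.* Suppose that for some $\alpha_0,\beta_0>0$ and $\gamma_0\in\mathbb R$,

$$
G\le\gamma_0+\alpha_0I(Q)+\beta_0D(Q)\qquad\text{for all configurations and tilts.} \tag{10}
$$

Put $s=\alpha_0/\beta_0$. By (9), every configuration has $G\le\gamma_0-\beta_0\log\Phi_s$. The pairs $(\Phi_s,G)$ form a convex set, because configurations can be mixed. This set is disjoint from the open convex set

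$$
O=\{(\varphi,v):\varphi>0,\ v>\gamma_0-\beta_0\log\varphi\},
$$

so a line separates the two. The line is not vertical, because $\Phi_s>0$ and $O$ contains points above every $\varphi>0$. Its slope is negative, because $-\log\varphi\to-\infty$ as $\varphi\to\infty$.

Write the line as $v=\gamma_1+\beta_1(1-\varphi)$ with $\beta_1>0$. By Lemma 2, $\Gamma$ is $(s,\beta_1,\gamma_1)$-power mixable. The line lies below $O$, so

$$
\gamma_1+\beta_1(1-\varphi)\le\gamma_0-\beta_0\log\varphi\qquad\text{for all }\varphi>0. \tag{11}
$$

Taking $\varphi=e^{-sR-E}$ shows that $\Omega(R,E)\le\gamma_0+\alpha_0R+\beta_0E$.

*Step 2: proof of (b).* Let $\Omega_0(R,E)$ be the supremum of $G$ over configurations having a tilt with $I<R$ and $D<E$. By (a) and Lemma 4, it suffices to show that $\Omega\le\Omega_0$.

A configuration with a single benchmark has a tilt with $I=D=0$, so $\Omega_0>-\infty$. Mixing two configurations and their tilts with the same weights, on disjoint sets of indices $k$, averages the triples $(G,I,D)$. Hence $\Omega_0$ is concave and nondecreasing on $(0,\infty)^2$. It is therefore either identically $\infty$, in which case there is nothing to prove, or finite everywhere.

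In the finite case, take a supporting plane at $(R,E)$. Its slopes $\alpha_0,\beta_0$ are nonnegative, it satisfies (10), and $\gamma_0+\alpha_0R+\beta_0E=\Omega_0(R,E)$. Increasing both slopes by $\tau>0$ preserves (10). Step 1 then gives $\Omega(R,E)\le\Omega_0(R,E)+\tau(R+E)$, and we let $\tau\downarrow0$.

*Step 3: the "only if" direction of (c).* By Lemma 4, the assumed bound gives (10) with $(\alpha_0,\beta_0,\gamma_0)=(\alpha,\beta,0)$. The well-specified pair is a configuration with $\Phi_s=1$ and $G\ge0$, so $\gamma_1\ge0$ in Step 1. Inequality (11) at $\varphi=1$ then forces $\gamma_1=0$. The two sides of (11) now touch at $\varphi=1$, so their derivatives agree there, and $\beta_1=\beta$. ∎

The hard problems of Section 4 are iid, whereas the learner of Theorem 1 tolerates an adaptive adversary. On the scale of part (b), the statistical problem and its online version therefore have the same value.

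## 6 Optimal constants

Theorem 5 reduces the search for optimal constants to a calculation about one outcome. In the realizable case the calculation is immediate.

**Corollary 6 (Occam's Razor).** *In realizable binary classification with randomized classifiers, the bound $(\alpha\log N+\beta\log\frac1\delta)/n$ is attainable for all $n,N,\delta$ if and only if $\beta\ge1$ and $\beta(1-2^{-\alpha/\beta})\ge\frac12$.*

*Proof.* Take $\mathcal Y=\mathcal F=\{0,1\}$, $\mathcal A=[0,1]$ and $\ell_a(y)=|a-y|$, and let $\mathcal P_f$ contain only the point mass at $f$. A point prior has the witness $a=f$, $u_f\equiv1$.

For other priors, (4) forces $u_f(f)\ge\pi_f^s$, and equality is possible for both $f$ by taking $u_f(1-f)=\infty$. Then (5) asks for $a\le\beta(1-\pi_0^s)$ and $1-a\le\beta(1-\pi_1^s)$. These are solvable exactly when $\beta(2-\pi_0^s-\pi_1^s)\ge1$. The supremum of $\pi_0^s+\pi_1^s$ is $\max\{1,2^{1-s}\}$. Apply Theorem 5(c) with $s=\alpha/\beta$. ∎

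The classical pair $\alpha=\beta=1$ (Blumer et al., 1987) is the corner of this region. We next find the best constant in (1). Define

$$
C^*(\eta,V)=\min_{\lambda>0}\ \sup_{0<z\le V}\Bigl\{\lambda+z\coth\frac{\eta z}{2}+\frac{z^2}{4\lambda\sinh^2(\eta z/2)}\Bigr\}.
$$

The minimum exists because the supremum is lower semicontinuous in $\lambda$ and diverges at $0$ and $\infty$. Taking $z=V$ for a lower bound and $\lambda=1/\eta$ for an upper bound gives

$$
V\coth(\eta V/4)\le C^*(\eta,V)\le V+4/\eta .
$$

**Corollary 7 (Stochastic Mixability).** *The bound $C\log(N/\delta)/n$ is attainable for all $\eta$-stochastically mixable finite classes with losses in $[0,V]$ if and only if $C\ge C^*(\eta,V)$. It is attained by a distribution over the class, scored by its average risk. The lower bound also holds for improper learners.*

*Proof.* For $\lambda\ge0$, put $U(z)=1+\bigl(\lambda(e^{-\eta z}-1)-z\bigr)/C$. For $z>0$, expansion gives

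$$
C^2\bigl(U(z)U(-z)-1\bigr)=4\lambda\sinh^2\frac{\eta z}2\,\Bigl(C-\lambda-z\coth\frac{\eta z}2\Bigr)-z^2 .
$$

Hence $C\ge C^*$ if and only if some $\lambda\ge0$ satisfies

$$
U(z)U(-z)\ge1\qquad\text{for all }0<z\le V. \tag{12}
$$

*Sufficiency.* Assume (12). Since $U(-z)\ge1$ for $z\ge0$, the function $U$ is positive on $[-V,V]$. In the game (3), let $\ell_a=\sum_g\pi_g\ell_g$ and $u_f=\sum_g\pi_gU(\ell_g-\ell_f)$. The definition of $\mathcal P_f$ gives (5) with $\beta=C$ and $\gamma=0$.

To check (4) with $s=1$, fix $y$ and put $\Sigma=\sum_f\pi_f/u_f$. Pair the terms $(f,g)$ and $(g,f)$, and use (12) with the arithmetic-geometric mean inequality:

$$
\Sigma=\sum_{f,g}\pi_f\pi_g\frac{U(\ell_g-\ell_f)}{u_f^2}\ge\sum_{f,g}\frac{\pi_f\pi_g}{u_fu_g}=\Sigma^2 .
$$

So $\Sigma\le1$, and Theorem 1 applies. The parameter $\tau$ is absorbed by the strict inequality $1-e^{-x}<x$.

*Necessity.* Take finitely many triples $(z_i,p_i,q_i)$ with $0<z_i\le V$, $p_i,q_i\ge0$ and $\sum_i(p_i+q_i)=1$. Consider the game with outcomes $(i,y)$ for $y\in\{0,1\}$, decisions $(a_i)$ with $a_i\in[0,1]$, and loss $z_i|a_i-y|$. Its benchmarks are the constants $0$ and $1$, with the sets (3). This game is regular and has a well-specified pair. Conditioning on the input shows that every admissible pair of every problem over it is $\eta$-stochastically mixable. If $C$ is attainable, Theorem 5(c) and Lemma 2 therefore give $G\le C(1-\Phi_1)$.

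Let $P_0(i,0)=P_1(i,1)=p_i$ and $P_0(i,1)=P_1(i,0)=q_i$, with $\mu=\pi$ uniform. Then

$$
G=\tfrac12\sum_i(p_i-q_i)z_i,\qquad 1-\Phi_1=\tfrac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2 .
$$

For a triple $(z,p,q)$, define

$$
\xi=p(e^{-\eta z}-1)+q(e^{\eta z}-1),\qquad\zeta=(p-q)z-C(\sqrt p-\sqrt q)^2 .
$$

We have $P_f\in\mathcal P_f$ exactly when $\sum_i\xi_i\le0$, and we have shown that this implies $\sum_i\zeta_i\le0$. By homogeneity, the convex cone generated by all points $(\xi,\zeta)$ misses the open quadrant $\{\xi<0<\zeta\}$. The cone contains a point with $\xi<0$, obtained from $q=0$. Separation therefore gives $\lambda\ge0$ with $\zeta\le\lambda\xi$ throughout. This says that $pU(z)+qU(-z)\ge2\sqrt{pq}$ for all $p,q\ge0$, which implies (12). ∎

Mehta and Williamson also asked how far boundedness of the loss can be relaxed. For squared loss, a conditional second moment gives the same optimal constant as bounded labels.

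**Corollary 8 (Heavy-Tailed Least Squares).** *Consider squared loss with hypotheses and predictions in $[-B,B]$, and assume only that $\mathbb E[Y^2\mid X]\le B^2$. Then*

$$
\mathfrak M(n,N,\delta)\le4B^2\bigl(1-(\delta/N)^{1/n}\bigr)\le\frac{4B^2\log(N/\delta)}{n}.
$$

*The constant $4B^2$ cannot be lowered, even when $Y\in\{-B,B\}$.*

*Proof.* Rounding $Y$ toward zero to the grid $\tau\mathbb Z$ preserves the assumption and changes excess risks by at most $4B\tau$. We may therefore take the outcome space to be countable, which makes the game regular.

Fix an elementary configuration. Let $m_f$ and $\sigma_f^2$ be the mean and variance of $P_f$, and put $\rho=\rho_{fg}=\int\sqrt{p_fp_g}\,d\nu$. We first derive an inequality of Nishiyama (2020). By Cauchy–Schwarz,

$$
\Bigl|\int y\sqrt{p_fp_g}\,d\nu-\rho m_f\Bigr|=\bigl|\langle(y-m_f)\sqrt{p_f},\ \sqrt{p_g}-\rho\sqrt{p_f}\rangle\bigr|\le\sigma_f\sqrt{1-\rho^2}.
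$$

The same holds with $f$ and $g$ exchanged, so $\rho|m_f-m_g|\le(\sigma_f+\sigma_g)\sqrt{1-\rho^2}$. Squaring and rearranging gives

$$
(m_f-m_g)^2\le(1-\rho^2)\bigl((m_f-m_g)^2+(\sigma_f+\sigma_g)^2\bigr)\le4B^2(1-\rho^2).
$$

Next, $\Phi_1=\sum_{f,g}\sqrt{\pi_f\pi_g\mu_f\mu_g}\,\rho_{fg}$, so $\Phi_1^2\le\sum_{f,g}\mu_f\mu_g\rho_{fg}^2$. The decision $a=\sum_f\mu_fm_f$ now gives

$$
G\le\tfrac12\sum_{f,g}\mu_f\mu_g(m_f-m_g)^2\le2B^2(1-\Phi_1^2)\le4B^2(1-\Phi_1).
$$

Lemma 2 and Theorem 5(a) yield the upper bound.

For the lower bound, take benchmarks $\pm tB$, the distributions on $\{-B,B\}$ with these means, and $\mu=\pi$ uniform. Then $G=t^2B^2$ and $1-\Phi_1=(1-\sqrt{1-t^2})/2$. Their ratio tends to $4B^2$ as $t\to0$. Apply Theorem 5(c) and Lemma 2 to the game with outcomes $\{-B,B\}$. ∎

Fast deviation bounds under this moment condition, without sharp constants, were obtained by Mourtada et al. (2021).

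For labels and predictions in $[0,1]$, Corollary 8 gives $\log(N/\delta)/n$ after a shift. Agnostic least squares aggregation thus obeys the same bound as realizable classification. For comparison, Theorem 1 and Proposition 1 of van der Hoeven et al. (2023) give $(4\log N+16\log\frac1\delta)/n$ in this case.

## 7 Weak power mixability and individual problems

We now fix one learning problem and do not allow the lower bound to build new classes. The outcome is the whole example, $\mathcal F$ is the hypothesis class, and $\mathcal P_f=\mathcal P$ is one convex set of distributions. All losses lie in $[0,V]$, and $\mathcal E_P(a)=P\ell_a-\inf_fP\ell_f$. These are the decision problems of van Erven et al. (2015), with bounded loss and convex $\mathcal P$.

Let $r_n$ be the infimum of those $r\ge V/n$ for which some learner $\hat a$ on $n$ examples satisfies

$$
\Pr\{\mathcal E_P(\hat a)>r\log(e/\delta)\}\le\delta\qquad\text{for all }P\in\mathcal P\text{ and }\delta\in(0,1). \tag{13}
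$$

Both the fast and the intermediate rates of Mehta and Williamson are guarantees of this form. As in weak stochastic mixability, we allow a slack that shrinks with the sample size, and we put

$$
r^{\mathrm{mix}}_n=\inf\{r\ge V/n:\ \Gamma\text{ is }(1,nr,r)\text{-power mixable}\}.
$$

Call $\mathcal F$ *VC-type* with constants $d,K\ge1$ if it is countable and the following holds. For every finitely supported $Q$ and every $\epsilon\in(0,1]$, the class $\{\ell_f\}$ has a proper $\epsilon V$-cover in $L_1(Q)$ of size at most $(K/\epsilon)^d$. Pointwise separable classes reduce to the countable case.

**Theorem 9 (Individual Problems).** *Let $\Gamma$ be a regular game of this form. For every $n\ge2$,*

$$
r_n\ge\frac{r^{\mathrm{mix}}_n}{8(2+\log n)} .
$$

*If $|\mathcal F|=N$, then $r_n\le\log(eN)\,r_n^{\mathrm{mix}}$. If $\mathcal F$ is VC-type, then $r_n\le c\,d\log(Kn)\,r_n^{\mathrm{mix}}$ for a universal constant $c$.*

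The proof is in Appendix B. For a VC-type class and any $\kappa\in[\frac12,1]$, some learner therefore attains the rate $\tilde O(n^{-\kappa})$ in the sense of (13) if and only if $r_n^{\mathrm{mix}}=\tilde O(n^{-\kappa})$.

## 8 Discussion

Mixability does characterize fast rates in statistical learning, once it is adjusted for assumptions and for confidence. The corrections $c_f$ express what the assumption permits, and the power $1/s$ sets the exchange rate between $\log N$ and $\log\frac1\delta$. Theorem 5 can also be read as a completeness theorem for a method of proof. Whenever any learner attains a bound of the form in part (c), the same bound follows from a one-outcome moment inequality and the Cramér–Chernoff method.

The results have three limitations. They concern the best learner, which knows the game and averages its predictions, and they do not describe the behavior of ERM. Theorem 9 loses logarithmic factors and requires a common set $\mathcal P$. Finally, Lemma 2 produces witnesses without constructing them, although those in Corollaries 6 and 7 are explicit. It would be useful to know when witnesses can be computed efficiently, and how much of the optimal constant survives when the learner must adapt to an unknown assumption.

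## A Proof of Lemma 2

Given an elementary configuration and a witness for its prior $\pi$, average (5) with weights $\mu_f$. Applying (7) at each $y$ with $m_f=\mu_fp_f(y)$ gives $\sum_f\mu_fP_fu_f\ge\Phi_s$, and (8) follows.

For the converse we use the minimax theorem of Fan (1953):

> Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $T$ be a convex set. If $\Lambda:X\times T\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_X\sup_T\Lambda=\sup_T\min_X\Lambda$.

Assume (8), and fix a prior $\pi$ with finite support $S$. We may take the dominating measure $\nu$ to be a probability measure. For $\tau\in[0,1)$, let

$$
\mathcal W_\tau=\Bigl\{w\in L_2(\nu)^S:\ w_f\ge\tau\pi_f,\ \ \sum_fw_f=1\Bigr\}.
$$

This set is closed, bounded and convex, and hence weakly compact. For $P\ll\nu$, the map $w\mapsto P(\pi_f/w_f)^s$ is convex on $\mathcal W_0$. It is norm lower semicontinuous by Fatou's lemma, and therefore weakly lower semicontinuous. It is finite on $\mathcal W_\tau$ when $\tau>0$.

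Let $T$ be the set of tuples of measures $(\mu_fP_f)_{f\in S}$, where $\mu$ is a probability vector and $P_f\in\mathcal P_f$. It is convex because each $\mathcal P_f$ is convex. For $\tau>0$, define on $(\mathcal A\times\mathcal W_\tau)\times T$ the function

$$
\Lambda=\sum_f\mu_fP_f\Bigl[\ell_a-\ell_f+\beta(1-\tau)^s(\pi_f/w_f)^s\Bigr].
$$

It satisfies the hypotheses of the minimax theorem.

Given a point of $T$, let $w^0(y)$ be the optimizer in (7) for $m_f=\mu_fp_f(y)$, and take $w=(1-\tau)w^0+\tau\pi$. Since $(1-\tau)/w_f\le1/w_f^0$, we obtain

$$
\min_{a,w}\Lambda\le G+\beta\Phi_s\le\gamma+\beta .
$$

The minimax theorem supplies one pair $(a,w)$ with $\Lambda\le\gamma+\beta$ on all of $T$. Taking $\mu$ to be a point mass gives

$$
P(\ell_a-\ell_f)+\beta(1-\tau)^sP(\pi_f/w_f)^s\le\gamma+\beta\qquad\text{for all }f\in S,\ P\in\mathcal P_f. \tag{14}
$$

The subsets of $\mathcal A\times\mathcal W_0$ defined by (14) are nonempty and compact, and they decrease as $\tau\downarrow0$. A point in their intersection satisfies (14) with $\tau=0$. Set $w=\pi$ on the null set where it is not a probability vector. Then $a$ and $u_f=(\pi_f/w_f)^s$ satisfy (4) and (5). ∎

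## B Proof of Theorem 9

### B.1 The lower bound

Let a learner satisfy (13) with $r\ge V/n$. Then $\mathcal E_P(\hat a)/r-1$ is stochastically dominated by a standard exponential variable, so $\mathbb E_{P^n}e^{\mathcal E_P(\hat a)/(2r)}\le2\sqrt e$. The Donsker–Varadhan inequality gives, for every $P\in\mathcal P$ and every $Q$,

$$
\mathbb E_{Q^n}\mathcal E_P(\hat a)\le3r+2nr\,\mathrm{KL}(Q\|P). \tag{15}
$$

Fix an elementary configuration. Put $\bar P=\sum_f\mu_fP_f$ and $P_f'=(1-\frac1n)P_f+\frac1n\bar P$. By convexity, $P'_f\in\mathcal P$. For every $a$,

$$
P_f(\ell_a-\ell_f)\le\mathcal E_{P_f'}(a)+2V/n .
$$

Run the learner on a sample from $\bar P$, and apply (15) with $Q=\bar P$ and $P=P_f'$ for each $f$. This gives

$$
G\le5r+2nr\sum_f\mu_f\,\mathrm{KL}(\bar P\|P_f'). \tag{16}
$$

Lemma 5 of Birgé and Massart (1998) states that $\mathrm{KL}(Q\|P)\le(2+\log b)\|\sqrt q-\sqrt p\|^2$ whenever $dQ/dP\le b$, where the norm is that of $L_2(\nu)$. Here $d\bar P/dP_f'\le n$. Using the convexity of squared Hellinger distance twice, we get

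$$
\mathrm{KL}(\bar P\|P_f')\le(2+\log n)\sum_g\mu_g\|\sqrt{p_g}-\sqrt{p_f}\|^2 .
$$

Let $v=\sum_f\sqrt{\pi_f\mu_fp_f}\big/\sqrt{\Phi_1}$, a nonnegative unit vector, and put $e_f=\langle\sqrt{p_f},v\rangle\in[0,1]$. By Cauchy–Schwarz,

$$
\Phi_1=\Bigl(\sum_f\sqrt{\pi_f\mu_f}\,e_f\Bigr)^2\le\sum_f\mu_fe_f^2\le\sum_f\mu_fe_f .
$$

A variance is at most the second moment about any point, so

$$
\sum_{f,g}\mu_f\mu_g\|\sqrt{p_f}-\sqrt{p_g}\|^2\le2\sum_f\mu_f\|\sqrt{p_f}-v\|^2\le4(1-\Phi_1).
$$

Substituting into (16) gives $G\le r'+nr'(1-\Phi_1)$ with $r'=8(2+\log n)r$. By Lemma 2, $r_n^{\mathrm{mix}}\le r'$.

### B.2 The upper bounds

Suppose that $\Gamma$ is $(1,nr,r)$-power mixable with $r\ge V/n$. For a finite class, Theorem 1 gives excess risk at most $r(1+n\tau+\log N+\log\frac1\delta)$ with probability $1-\delta$. Letting $\tau\downarrow0$ shows that $r_n\le r\log(eN)$.

For a VC-type class, use the first $m=\lfloor n/2\rfloor$ examples to choose a proper $V/n$-cover of size at most $(Kn)^d$ in the empirical $L_1$ norm. Taking the first such cover in an enumeration of the finite subsets of $\mathcal F$ makes this choice measurable.

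We use the following consequence of the relative deviation inequalities of Haussler (1992, Theorems 2 and 3). Here $\mathcal N$ denotes the covering number and $P_m$ the empirical measure.

> For a countable class $\mathcal G$ of $[0,V]$-valued functions and any $b>0$,
> $$\Pr\{\exists g\in\mathcal G:\ Pg>3P_mg+b\}\le4\sup_Q\mathcal N(b/16,\mathcal G,L_1(Q))\,e^{-bm/(64V)},$$
> where the supremum is over finitely supported $Q$.

Fix $f^*$ with risk within $V/n$ of the infimum. Apply the inequality to $\mathcal G=\{|\ell_f-\ell_{f^*}|:f\in\mathcal F\}$ with

$$
b=\frac{64V}{m}\Bigl(d\log(Kn)+\log\frac8\delta\Bigr).
$$

Since $b/16\ge V/n$, the covering number is at most $(Kn)^d$. With probability at least $1-\delta/2$, the chosen cover therefore contains a hypothesis whose risk is within $4V/n+b$ of the infimum.

Run the learner of Theorem 1 on this cover, with $\tau=1/n$, using the remaining $n-m\ge n/2$ examples. With probability at least $1-\delta$ overall,

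$$
\mathcal E_P(\hat a)\le\frac{4V}{n}+b+2r+2r\Bigl(d\log(Kn)+\log\frac2\delta\Bigr).
$$

The learner does not depend on $\delta$. Since $V/n\le r$ and $m\ge n/3$, the right side is at most $c\,d\log(Kn)\,r\log(e/\delta)$ for a universal constant $c$. ∎

## C Stochastic mixability implies power mixability

Write $m_\pi=-\frac1\eta\log\sum_f\pi_fe^{-\eta\ell_f}$ for the mix loss.

**Lemma 10.** *Let the losses lie in $[0,V]$. Suppose that every finitely supported prior $\pi$ has a decision $a$ with $P\ell_a\le Pm_\pi$ for all $P\in\bigcup_f\mathcal P_f$. Then $\Gamma$ is $(1,V+2/\eta,0)$-power mixable.*

*Proof.* Put $\beta=V+2/\eta$ and $u_f=1+(\ell_f-m_\pi)/\beta>0$. Then (5) holds by assumption.

Fix $y$, and let $x=\eta(m_\pi(y)-\ell_f(y))$ and $\kappa=\eta\beta$. Then $\kappa\ge2$, $x\le\kappa-2$, and

$$
\kappa\Bigl(\frac1{u_f}-1\Bigr)=x+\frac{x^2}{\kappa-x}.
$$

For $x\ge0$, this is at most $x+x^2/2\le e^x-1$. For $x<0$, it is at most $2x/(2-x)\le e^x-1$, where the last step is equivalent to $\tanh(x/2)\ge x/2$. The $\pi$-average of $e^x$ equals one, so $\sum_f\pi_f/u_f\le1$, which is (4). ∎
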